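# Universal consistency of coefficient-based ranking with strongly indefinite kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient-based regularized ranking can be run with any continuous kernel. We ask whether a symmetric kernel must nevertheless be essentially definite if the algorithm is to be consistent for every distribution. In general, the answer is no. In every dimension we give an explicit analytic kernel which is universally consistent for ranking, although its Gram matrices on every open set have arbitrarily many eigenvalues of both signs. We also construct universally consistent kernels which are not differences of Mercer kernels. All these kernels satisfy a Lyapunov identity, which yields the learning rate $O(m^{-1/2})$ on a fixed reproducing kernel Hilbert space, uniformly over input distributions. For radial and analytic dot product kernels in dimension at least two, the answer is yes, and we characterize the consistent ones. The sigmoid kernel is never among them.

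**Keywords:** Ranking; Coefficient regularization; Indefinite kernel; Universal consistency; Lyapunov equation

## 1. Introduction

Kernel methods for ranking traditionally select a score function from the reproducing kernel Hilbert space (RKHS) of a Mercer kernel, see, e.g., [2]. Chen, Pan and Li [1] replaced this space by the span of the kernel sections at the sample points, and penalized the coefficients. Their algorithm, CLSRRank, needs neither symmetry nor definiteness, and they proved a representer theorem and a generalization bound for it.

Learning with indefinite kernels has been analyzed through integral operators [3–5] and through goodness conditions on similarity functions [6]. These results assume that the kernel suits the unknown distribution. Two issues remain.

- **Consistency.** The standard conditions which cover all distributions rest on definiteness. They concern universal or characteristic Mercer kernels [7,8], or conditionally definite kernels such as the multiquadric [9], whose Gram matrices have at most one eigenvalue of the minority sign. Can a symmetric kernel which is far from definite learn every ranking task?
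- **Learning rates.** The optimal rates in [4,5] assume a condition which makes the integral operator trace class. They also require the target to lie in a space that depends on the unknown marginal. Can a strongly indefinite kernel learn a fixed class of targets at one rate under all marginals?

The difficulty is that the centers come from the data. Density of all the kernel sections is not enough, since the marginal may be supported on any closed subset. We overcome this by using a feature of the pairwise loss: it ignores constants, so only signed measures of total mass zero can obstruct learning. Our contributions are the following.

- We introduce a class of universally consistent kernels and prove a marginal-free learning rate for it, without a trace class assumption (Theorems 2 and 3).
- The class contains an analytic kernel with arbitrarily many eigenvalues of both signs on every open set. In dimension at least two, this kernel is not universally consistent for regression (Theorem 4). The class also contains kernels whose positive and negative eigenvalues both exceed any prescribed sequence of order $o(1/j)$ (Theorem 5). We know of no earlier universally consistent kernels of either kind in dimension at least two.
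- For radial and analytic dot product kernels in dimension at least two, conditional definiteness is necessary (Theorem 6).

The construction draws on diagonal Lyapunov stability [10] and on Kwong matrices, see [11]. The device of moving nodes continuously goes back to Mairhuber [12].

Section 2 describes the algorithm and gives a consistency criterion. Section 3 contains the error analysis, Section 4 treats concrete kernels, and Section 5 concludes.

## 2. Coefficient-based ranking and universal consistency

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\rho$ be a distribution on $\mathcal X\times[0,M]$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. The least square ranking risk is
$$\mathcal E(f)=\iint\big(y-y'-f(x)+f(x')\big)^2\,d\rho\,d\rho=2\operatorname{Var}\big(y-f(x)\big).$$
Hence $\mathcal E(f)-\mathcal E(f_\rho)=2\operatorname{Var}_{\rho_{\mathcal X}}(f-f_\rho)$.

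Let $K$ be continuous on $\mathcal X\times\mathcal X$, with $\kappa=\sup|K|>0$. For an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, let $\mathcal H_{K,\mathbf z}$ consist of the functions $f=\sum_i\alpha_iK(\cdot,x_i)$. The output $f_{\mathbf z,\lambda}$ of CLSRRank minimizes
$$\frac1{m^2}\sum_{i,j=1}^m\big(y_i-y_j-f(x_i)+f(x_j)\big)^2+\lambda m|\alpha|^2 .$$
After multiplication by $m/2$, this objective becomes
$$\min_{c\in\mathbb R}\sum_{i}\big(y_i-f(x_i)-c\big)^2+\tau|\alpha|^2,\qquad \tau=\lambda m^2/2. \tag{1}$$

We call $K$ **ranking-universal** if $\mathbb E\,\mathcal E(f_{\mathbf z,\lambda_m})\to\mathcal E(f_\rho)$ for every $\rho$ whenever $\lambda_m\to0$ and $m\lambda_m\to\infty$.

For a finite signed measure $\mu$, put $K\mu(t)=\int K(x,t)\,d\mu(x)$. We call $\mu$ **blind** if
$$\mu\ne0,\qquad \mu(\mathcal X)=0,\qquad K\mu=0\ \text{ on }\operatorname{supp}\mu .$$
The integral operator $u\mapsto\int K(\cdot,t)u(t)\,d\nu(t)$ on $L^2(\nu)$ is denoted by $L_K$.

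We first need a leave-one-out estimate in the spirit of [13,14]. Here deleting an example also deletes a basis function. Take $n=m+1$ examples, keep $\tau=\lambda m^2/2$, and set
$$\Phi=[K(x_i,x_j)]_{i,j=1}^n,\qquad A=(I-\tfrac1n\mathbf 1\mathbf 1^T)\Phi,\qquad H=\tfrac1n\mathbf 1\mathbf 1^T+AA^T(AA^T+\tau I)^{-1}.$$
For $v\in\mathbb R^n$ define
$$D(v)=\min_{\alpha,c}\ |v-\Phi\alpha-c\mathbf 1|^2+\tau|\alpha|^2. \tag{2}$$
The minimizer has $\hat\alpha=A^T(AA^T+\tau I)^{-1}v$, fitted vector $Hv$ and residual $r=v-Hv$. Note that $0\preceq H\preceq I$. Write $\mathbf f=(f_\rho(x_i))_{i=1}^n$.

**Lemma 1.** *If $m\ge3$ and $m\lambda\ge64\kappa^2$, then*
$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le\frac{16}{n}\,\mathbb E D(\mathbf f)+\frac{11M^2}{n}\,\mathbb E\operatorname{tr}H .$$

**Proof.** The assumptions give $\tau\ge16n\kappa^2$, so
$$H_{ii}\le 1/n+4n\kappa^2/\tau\le1/2. \tag{3}$$
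Write $\theta=(\alpha,c)$ and $\varphi_j=(\Phi_{j1},\dots,\Phi_{jn},1)^T$. The matrix $S=\sum_j\varphi_j\varphi_j^T+\tau\operatorname{diag}(1,\dots,1,0)$ is positive definite.

Fix $i$. Let $\hat\theta$ solve (2), and let $\theta'$ solve (2) with the $i$th residual deleted and with $\alpha_i=0$. Put $p_i(v)=\varphi_i^T\theta'$ and $\Delta=p_i(v)-(Hv)_i$. The optimality conditions give, with a Lagrange multiplier $\zeta$,
$$S(\hat\theta-\theta')=(r_i-\Delta)\varphi_i+\zeta e_i .$$
Let $a=e_i^TS^{-1}e_i$ and $q=\varphi_i^TS^{-1}e_i$. Since $H_{ii}=\varphi_i^TS^{-1}\varphi_i$, we have $q^2\le aH_{ii}$. Multiply the last display by $e_i^TS^{-1}$ and by $\varphi_i^TS^{-1}$, and eliminate $\zeta$. This yields
$$(1-h)\Delta=-hr_i-(q/a)\hat\alpha_i,\qquad h=H_{ii}-q^2/a\in[0,H_{ii}].$$
Moreover, $(q/a)^2\le H_{ii}/a\le H_{ii}S_{ii}\le\tau$. Therefore
$$|p_i(v)-(Hv)_i|\le2H_{ii}|r_i|+2\sqrt\tau\,|\hat\alpha_i|. \tag{4}$$

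For $v=\mathbf f$, (4) gives $\sum_i(p_i(\mathbf f)-\mathbf f_i)^2\le8D(\mathbf f)$.

Next take $v=\xi:=(y_i)_i-\mathbf f$ and condition on the inputs. The coordinates of $\xi$ are independent and centered, with variances at most $\sigma^2=M^2/4$. Thus
$$\mathbb E|H\xi|^2\le\sigma^2\operatorname{tr}H,\qquad \mathbb Er_i^2\le\sigma^2,\qquad \tau\,\mathbb E|\hat\alpha|^2\le\sigma^2\operatorname{tr}H .$$
By (3) and (4), $\mathbb E\sum_ip_i(\xi)^2\le3(1+2+4)\sigma^2\operatorname{tr}H$.

Finally, $p_i$ is linear, and $p_i(\mathbf f+\xi)$ is the prediction at $x_i$, offset included, of scheme (1) trained on the other $m$ examples. By exchangeability, the expected excess risk is at most $\frac2n\mathbb E\sum_i(p_i(\mathbf f+\xi)-\mathbf f_i)^2$. The cross terms have mean zero, and the lemma follows. ∎

The next criterion is the dual form of the natural density condition.

**Theorem 1.** *A continuous kernel is ranking-universal if and only if it has no blind measure. If it has one, there is a noise-free distribution under which, almost surely, $\mathcal E(f)\ge\mathcal E(0)=M^2/2$ for all $m$ and all $f\in\mathcal H_{K,\mathbf z}$.*

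**Proof.** Suppose there is no blind measure. Let $w\in L^2(\rho_{\mathcal X})$ be orthogonal to the constants and to the range of $L_K$. Then $\mu=w\rho_{\mathcal X}$ has mass zero, and the continuous function $K\mu$ vanishes on $\operatorname{supp}\rho_{\mathcal X}$. Hence $w=0$, so the functions $L_Ku+c$ are dense in $L^2(\rho_{\mathcal X})$.

Fix $u$ and $c$, and use $\alpha_j=u(x_j)/n$ in (2). We have $\mathbb E\big((\Phi\alpha)_i-L_Ku(x_i)\big)^2=O(1/n)$ and $\mathbb E\,\tau|\alpha|^2/n\le\lambda_m\|u\|^2/2$. Consequently
$$\limsup_m \mathbb ED(\mathbf f)/n\le\|f_\rho-L_Ku-c\|^2,$$
and the right side can be made arbitrarily small. By (3), $\operatorname{tr}H/n\le1/n+4n\kappa^2/\tau\to0$. Lemma 1 gives consistency.

Conversely, let $\mu$ be blind, with $|\mu|(\mathcal X)=1$. Write $\mu=s|\mu|$ with $s=\pm1$. Take $\rho_{\mathcal X}=|\mu|$ and $y=M(1+s(x))/2$. Almost surely all centers lie in $\operatorname{supp}\mu$. Then every $f\in\mathcal H_{K,\mathbf z}$ satisfies $\operatorname{Cov}(f,y)=\frac M2\int f\,d\mu=0$, so $\mathcal E(f)\ge2\operatorname{Var}y=M^2/2$. ∎

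By Theorem 1, the sum of a Gaussian kernel and any continuous skew-symmetric kernel is ranking-universal, simply because its quadratic form is still definite. The substantive question therefore concerns symmetric kernels.

## 3. Generalization error analysis

A Mercer kernel $P$ is *characteristic* if $\iint P\,d\mu\,d\mu>0$ for every nonzero $\mu$ of mass zero. The Gaussian kernel satisfies this inequality for all $\mu\neq0$ [8].

**Definition 1.** A continuous symmetric kernel $K$ is a **Lyapunov kernel** if there are a characteristic Mercer kernel $P$ and continuous functions $g\ge0$ and $b$ such that
$$\big(g(x)+g(t)\big)K(x,t)=P(x,t)+b(x)+b(t). \tag{5}$$

**Theorem 2.** *Every Lyapunov kernel is ranking-universal.*

**Proof.** Suppose $\mu$ is blind, and integrate (5) against $\mu\otimes\mu$. The left side gives $2\int g\,K\mu\,d\mu=0$. Since $\mu$ has mass zero, the right side gives $\iint P\,d\mu\,d\mu>0$. So no blind measure exists, and Theorem 1 applies. ∎

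The function $b$ is unrestricted. The term $b(x)+b(t)$ has rank at most two, but after division by $g(x)+g(t)$ it can contribute infinitely many eigenvalues of each sign. The next lemma limits their size. We write $s_j$ for singular values in decreasing order.

**Lemma 2.** *For every Lyapunov kernel and every probability measure $\nu$ on $\mathcal X$, we have $s_j(L_K)\le66\kappa/j$.*

**Proof.** Testing (5) on $\delta_x-\delta_t$ shows that $g$ has at most one zero. Let $x_0$ minimize $g$. Replace $P$ by the Mercer kernel $P(x,t)-P(x,x_0)-P(x_0,t)+P(x_0,x_0)$, and absorb the difference into $b$. Now $P(\cdot,x_0)=0$, and (5) gives
$$b(x)=\big(g(x)+g(x_0)\big)K(x,x_0)-g(x_0)K(x_0,x_0).$$
Hence $\beta=b/g$ satisfies $|\beta|\le3\kappa$, and
$$K(x,t)=R(x,t)+\beta(x)W(x,t)+\beta(t)W(t,x), \tag{6}$$
where
$$R(x,t)=\frac{P(x,t)}{g(x)+g(t)},\qquad W(x,t)=\frac{g(x)}{g(x)+g(t)} .$$
If $g(x_0)=0$, then (6) holds with $\beta(x_0)=K(x_0,x_0)$, $R(x_0,x_0)=0$ and $W(x_0,x_0)=1/2$.

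We have $R(x,t)=\int_0^\infty e^{-sg(x)}P(x,t)e^{-sg(t)}ds$. So $L_R$ is positive, with trace $\int R(x,x)\,d\nu$. Since $R(x,x)=K(x,x)-\beta(x)\le4\kappa$, we get $s_j(L_R)\le4\kappa/j$.

The kernel $W$ depends only on the values of $g$. Substituting the quantile function of $g$ under $\nu$ gives a kernel on $(0,1)^2$ with the same nonzero singular values. This kernel takes values in $[0,1]$ and is nondecreasing in its first variable. Average it in that variable over $k$ equal intervals. The result has rank at most $k$. For each value of the second variable, the oscillations on these intervals sum to at most one, so the squared Hilbert–Schmidt error is at most $1/k$. Thus
$$k\,s_{2k}(L_W)^2\le\sum_{j>k}s_j(L_W)^2\le1/k .$$
Together with $s_1(L_W)\le1$, this gives $s_j(L_W)\le3/j$.

The singular value inequality for sums, applied to (6), now gives $s_{3j-2}(L_K)\le(4+9+9)\kappa/j$. The lemma follows by monotonicity. ∎

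Let $\mathcal H_P$ be the RKHS of $P$. It does not depend on the marginal.

**Theorem 3.** *Let $K$ be a Lyapunov kernel, and let $f_\rho=f_0+c$ with $f_0\in\mathcal H_P$ and $c\in\mathbb R$. For $m\ge3$, $\lambda=64\kappa^2/m$ and every marginal $\rho_{\mathcal X}$,*
$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho)\le\frac{96\,\kappa\|g\|_\infty\|f_0\|_P^2+214M^2}{\sqrt m}.$$

**Proof.** For $v=\mathbf f$, the optimality conditions in (2) are $\mathbf 1^Tr=0$ and $\Phi r=\tau\hat\alpha$. They give
$$D:=D(\mathbf f)=|r|^2+\tau|\hat\alpha|^2=\sum_ir_if_0(x_i).$$
By the reproducing property and (5),
$$D^2\le\|f_0\|_P^2\sum_{i,j}r_ir_jP(x_i,x_j)=2\tau\|f_0\|_P^2\sum_ig(x_i)r_i\hat\alpha_i\le\sqrt\tau\,\|g\|_\infty\|f_0\|_P^2\,D .$$
The last step uses $2\sqrt\tau|r||\hat\alpha|\le D$. Since $\tau=32\kappa^2m$, we obtain $D/n\le6\kappa\|g\|_\infty\|f_0\|_P^2/\sqrt m$.

Lemma 2 for the empirical measure gives $s_j(A)\le s_j(\Phi)\le B/j$, where $B=66\kappa n$. Therefore
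$$\frac{\operatorname{tr}H}{n}\le\frac1n+\frac1n\int_0^\infty\frac{B^2\,ds}{B^2+\tau s^2}=\frac1n+\frac{33\pi\kappa}{\sqrt\tau}\le\frac{19.4}{\sqrt m}.$$
Insert both estimates into Lemma 1. ∎

This is the usual capacity independent rate of ridge regression with the Mercer kernel $P$ itself [13,14].

## 4. Kernel selection

In this section $\mathcal X$ is the closed unit ball of $\mathbb R^d$, and $x^{(1)}$ is the first coordinate of $x$. We use two standard facts. A convex open set remains path connected when finitely many linear subspaces of codimension at least two are removed. Inertia is constant along a path of nonsingular symmetric matrices.

### 4.1. Strongly indefinite kernels

**Theorem 4.** *The analytic kernel*
$$K_\star(x,t)=\frac{e^{-|x-t|^2}+\tanh x^{(1)}+\tanh t^{(1)}}{4+x^{(1)}+t^{(1)}}$$
*has the following properties.*

1. *It is ranking-universal, and Theorem 3 holds with the Gaussian RKHS.*
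2. *For every $N$, every nonempty open subset of $\mathcal X$ contains points whose Gram matrix has at least $N$ positive and $N$ negative eigenvalues.*
3. *Let $d\ge2$ and $c\in\mathbb R$. There is a finitely supported distribution under which the $L^2(\rho_{\mathcal X})$ distance from $f_\rho$ to $\mathcal H_{K_\star+c,\mathbf z}$ is bounded away from zero. Thus coefficient-based regression without an offset is not universally consistent with $K_\star+c$, whatever the regularizer.*

**Proof.** (1) Identity (5) holds with $g(x)=2+x^{(1)}$ and $b(x)=\tanh x^{(1)}$.

(2) Take a segment in the open set parallel to the first axis, and parametrize it by the first coordinate $s\in J$. On this segment, $K_\star$ is the restriction of the Hermitian kernel
$$k(z,w)=\frac{e^{-(z-\bar w)^2}+\tanh z+\tanh\bar w}{4+z+\bar w}.$$
This kernel is holomorphic in $z$ and $\bar w$ on $\Omega_0$, the half-plane $\operatorname{Re}z>-2$ with the poles $z_l=i\pi(l+\frac12)$, $l\in\mathbb Z$, removed. For real $\varepsilon\neq0$ we have $\tanh(z_l+\varepsilon)=\coth\varepsilon$. Hence, as $\varepsilon\to0$,
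$$\tanh\varepsilon\cdot k(z_j+\varepsilon,z_l+\varepsilon)\to\frac2{4+i\pi(j-l)}=2\int_0^\infty e^{-4s}e^{-i\pi js}\,\overline{e^{-i\pi ls}}\,ds .$$
For $1\le j,l\le N$, the limit matrix is positive definite. So for small $\varepsilon>0$, the Gram matrix of $k$ is positive definite at the $N$ points $z_l+\varepsilon$ and negative definite at the $N$ points $z_l-\varepsilon$.

We transfer this to $J$ by a standard argument, cf. [15]. Choose a bounded connected open set $\Omega$, with closure in $\Omega_0$, containing $J$ and these $2N$ points. Let $E_z$ be the reproducing elements of the Bergman space of $\Omega$. Integration against $k$ defines a bounded self-adjoint operator $T$ on this space, and $\langle TE_w,E_z\rangle=k(z,w)$. Thus $T$ is positive definite on one $N$-dimensional subspace and negative definite on another.

By the identity theorem, the elements $E_s$, $s\in J$, span a dense subspace. Approximating bases of the two subspaces, we find subspaces with the same properties in the span of finitely many $E_s$. The Gram matrix at the corresponding points has the required eigenvalues.

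(3) By (2) with $N=3$, some Gram matrix of $K_\star+c$ at distinct interior points has at least two negative eigenvalues. On the hyperplane $x^{(1)}=0$ the kernel equals $\frac14e^{-|x-t|^2}+c$, so its Gram matrices there have at most one. Since $d\ge2$, we can move the points into this hyperplane while keeping them distinct. At some configuration $t_1,\dots,t_p$ on the way, the Gram matrix has a null vector $v\ne0$.

Take the uniform marginal on these points, and noise-free labels with $\sum_iv_if_\rho(t_i)\ne0$. Every hypothesis $f$ satisfies $\sum_iv_if(t_i)=0$, which proves the claim. ∎

We next show that Lemma 2 cannot be improved to any fixed order $o(1/j)$, for either sign. Let $\sigma_j^+$ and $\sigma_j^-$ be the moduli of the positive and negative eigenvalues of $L_K$ under the uniform distribution, each in decreasing order.

**Theorem 5.** *For every $d\ge1$ and every positive sequence $\varepsilon_j\to0$, there is a Lyapunov kernel with*
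$$\min(\sigma_j^+,\sigma_j^-)\ge\varepsilon_j/j\qquad\text{for all }j .$$
*In particular, some symmetric ranking-universal kernel is not a difference of two Mercer kernels.*

**Proof.** The construction imitates triangular truncation [16]. Put $w_k=2^{-k-1}$ for $k\geq1$. Choose positive integers $n_0<n_1<\cdots$ such that $\varepsilon_j\le w_k/(16k)$ for all $j>n_{k-1}$.

Inside $(2^{-k},2^{-k+1})$ choose disjoint closed intervals $I_{k,1},\dots,I_{k,4n_k}$ of length $\omega_k=w_k/(4n_k)$. The cell $C_{k,i}=\{x:|x|^d\in I_{k,i}\}$ has probability $\omega_k$. On this cell set
$$\beta=(-1)^i/k,\qquad g=\eta_k^{\,i},\qquad\text{where }\eta_k=1/(48kn_k).$$
Extend both functions linearly in $|x|^d$ between cells and constantly beyond the outermost cell, and put $\beta(0)=g(0)=0$. Both are continuous, and $g>0$ away from the origin. Define
$$K(x,t)=\frac{g(x)g(t)e^{-|x-t|^2}+\beta(x)g(x)+\beta(t)g(t)}{g(x)+g(t)},\qquad K(0,0)=0 .$$
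The bound $|K(x,t)|\le g(x)+\max(|\beta(x)|,|\beta(t)|)$ gives continuity at $(0,0)$. The kernel $g(x)g(t)e^{-|x-t|^2}$ is characteristic, since $g\mu=0$ and $\mu(\mathcal X)=0$ force $\mu=0$. So $K$ is a Lyapunov kernel.

Fix $k$. On $C_{k,i}\times C_{k,l}$, the kernel $K$ differs by at most $3\eta_k$ from
$$K_0=(-1)^{\min(i,l)}/k .$$
Fix $j\le n_k$ and a sign $s$, and let $\ell=\lfloor n_k/j\rfloor\ge n_k/(2j)$. Select $j$ disjoint runs of $4\ell$ consecutive indices. For each run define a function $u$ as follows:

- $u=1$ on the $\ell$ cells in the first half of the run with $(-1)^i=-s$;
- $u=-1$ on the $\ell$ cells in the second half with $(-1)^i=s$;
- $u=0$ elsewhere.

Then
$$\|u\|^2=2\ell\omega_k,\qquad\langle u,L_{K_0}u\rangle=(-s+s+2s)\ell^2\omega_k^2/k .$$
Functions from different runs are orthogonal. They are also $L_{K_0}$-orthogonal, because between two runs $K_0$ depends only on the earlier index, and the later function has mean zero.

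On the $j$-dimensional span of these functions, the Rayleigh quotient of $sL_K$ is therefore at least
$$\frac{\ell\omega_k}{k}-3\eta_kw_k\ge\frac{w_k}{8kj}-\frac{w_k}{16kn_k}\ge\frac{w_k}{16kj}.$$
By the min–max principle, all $\sigma_j^\pm$ are positive, and $\sigma_j^\pm\ge\varepsilon_j/j$ for $n_{k-1}<j\le n_k$. Multiplying $K$ by a large constant covers $j\le n_0$.

For $\varepsilon_j=1/\log(j+1)$, the operator $L_K$ is not trace class. The operator of a difference of Mercer kernels always is. ∎

### 4.2. Radial and dot product kernels

For the two most common families of kernels, definiteness cannot be avoided. A symmetric kernel is *conditionally positive semi-definite* if $\iint K\,d\mu\,d\mu\ge0$ whenever $\mu(\mathcal X)=0$.

**Theorem 6.** *Let $d\ge2$. Let $K(x,t)=\phi(|x-t|)$ with $\phi$ continuous, or let $K(x,t)=\phi(\langle x,t\rangle)$ with $\phi$ real analytic near $[-1,1]$. Then $K$ is ranking-universal if and only if*

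*(a) $K$ or $-K$ is conditionally positive semi-definite, and*

*(b) the constants and the sections $K(\cdot,t)$, $t\in\mathcal X$, span a dense subspace of $C(\mathcal X)$.*

*If (a) fails, there is a finitely supported blind measure.*

**Proof.** Assume (a) and (b), and let $\mu$ be blind. Then $\iint K\,d\mu\,d\mu=0$. The Cauchy–Schwarz inequality for $\mu$ and $\delta_x-\delta_t$ shows that $K\mu$ is constant, hence zero. By (b), $\mu=0$, a contradiction. If (b) fails, the Hahn–Banach theorem provides a blind measure.

It remains to prove (a), assuming that there is no finitely supported blind measure. Note that $K$ is invariant under orthogonal maps.

*Step 1: antipodal pairs.* Consider the tuples $(t_1,\dots,t_p)$ in the open ball for which the $2p$ points $\pm t_i$ are distinct. They form a path connected set. The symmetric matrix
$$G=[K(t_i,t_j)-K(-t_i,t_j)]_{i,j=1}^p$$
is nonsingular, since a null vector $v$ would give the blind measure $\sum_iv_i(\delta_{t_i}-\delta_{-t_i})$. So $\det G$ has a sign $\chi_p$ depending only on $p$. Put $\chi_0=1$. After replacing $K$ by $-K$ if necessary, we have $\chi_1=1$.

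Let $p\ge2$. Replacing $t_1$ by $-t_1$ reverses the sign of $(G^{-1})_{12}$, so this entry vanishes at some tuple. Let $G_{[\cdot]}$ denote $G$ with the listed rows and columns deleted. At that tuple, Jacobi's identity for minors of the inverse gives
$$\frac{\det G_{[1,2]}}{\det G}=(G^{-1})_{11}(G^{-1})_{22}=\frac{\det G_{[1]}\det G_{[2]}}{(\det G)^2}>0 .$$
Hence $\chi_p=\chi_{p-2}$. All the signs are therefore positive, and every $G$ is positive definite.

*Step 2: reflections.* Let $R_e$ be the reflection in the hyperplane orthogonal to a unit vector $e$. Put $K^e(x,t)=K(x,t)-K(R_ex,t)$. As in Step 1, the Gram matrices of $K^e$ at distinct points of the open half-ball $\langle x,e\rangle>0$ are nonsingular. Move the points, keeping them distinct, onto the ray through $e$. There $R_ex=-x$, so the matrix is positive definite by Step 1. It was therefore positive definite from the start. By continuity and oddness in each variable, $K^e$ is a Mercer kernel on $\mathcal X$.

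*Step 3: dot product kernels.* Write $\phi(s)=\sum_ka_ks^k$ near zero, and let $e$ be the first coordinate vector. For $k\ge1$, apply $\partial_1\partial_2^{k-1}$ to each variable of $K^e$ at the origin, cf. [17]. The result is nonnegative, because $K^e$ is a Mercer kernel, and it equals $2k((k-1)!)^2a_k$. Thus $a_k\ge0$.

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $r$. So the radius exceeds one. Hence $K-a_0$ is a Mercer kernel, and (a) holds.

*Step 4: radial kernels.* Let $L=L_K$ act on $L^2(\mathcal X,dx)$, and write $Q(f)=\langle f,Lf\rangle$. Put $U_ef=f\circ R_e$, and let $U$ be the average of $U_e$ over the unit sphere. These self-adjoint contractions commute with $L$. Step 2 says that $L(I-U_e)\succeq0$. Averaging gives $Q\big((I-U)^{1/2}f\big)\ge0$ for all $f$.

The null space of $I-U$ consists of the functions fixed by all reflections, that is, the radial functions. Hence $Q\ge0$ on their orthogonal complement. Since $L$ preserves both subspaces, it remains to treat radial $f$ of mean zero.

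By density, assume that $f$ is smooth and supported in $0<|x|<1$. Solving the radial Poisson equation gives $f=\Delta u$, where $u$ is smooth and radial. Because $f$ has mean zero, $u$ can be taken with compact support in the open ball. The functions
$$u_{ij}=\partial_i\partial_ju-\delta_{ij}f/d$$
have zero spherical means, so $Q(u_{ij})\ge0$.

For a radial kernel, $Q(h)$ is the integral of $\phi(|\cdot|)$ against the autocorrelation of $h$. The autocorrelations of the functions $\partial_i\partial_ju$ sum to that of $\Delta u$, as one sees by taking Fourier transforms. Therefore $\sum_{i,j}Q(\partial_i\partial_ju)=Q(f)$, and
$$0\le\sum_{i,j}Q(u_{ij})=(1-1/d)\,Q(f).$$
Thus $Q\ge0$ on all functions of mean zero. Since $K$ is continuous, (a) follows. ∎

The sigmoid kernel is known not to be a Mercer kernel [18]. CLSRRank accepts it, but cannot make it universally consistent.

**Corollary 1.** *For $d\ge2$ and all real $a,c$, the kernel $\tanh(a\langle x,t\rangle+c)$ has a finitely supported blind measure. Hence, on some noise-free task with finitely many items, no hypothesis has smaller ranking risk than a constant score.*

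**Proof.** The case $a=0$ is immediate. Let $a\neq0$, and suppose there is no such measure. By Step 3, the Taylor coefficients of $\tanh(as+c)$ of positive order are all nonnegative or all nonpositive. The function has no real singularity, so Pringsheim's theorem makes it entire. But it has poles. The last statement follows from the proof of Theorem 1. ∎

## 5. Conclusion

Universal consistency of coefficient-based ranking does not force a symmetric kernel to be close to definite. Lyapunov kernels can have non-summable spectra of both signs, and they still learn a fixed RKHS at the rate $O(m^{-1/2})$ under every marginal. Theorem 4 shows that the invariance of the ranking loss under constant shifts is essential for this example. For radial and analytic dot product kernels in dimension at least two, conditional definiteness remains necessary.

We have not shown that (5) is necessary for universal consistency. In particular, we do not know whether every symmetric ranking-universal kernel on a ball has eigenvalues of order $O(1/j)$.
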